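\documentclass[runningheads]{llncs}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{booktabs}
\usepackage{hyperref}
\newcommand\given[1][]{\:#1\vert\:}
\newcommand{\src}{\mathcal{S}}
\newcommand{\tgt}{\mathcal{T}}
\newcommand{\E}{\mathbb{E}}
\DeclareMathOperator{\err}{err}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Target Robust Estimation and the Error Rate}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Target robust estimators adapt a classifier to unlabelled data so that its surrogate risk cannot increase, whatever the target labels are. Whether this makes the classifier any better has remained open. We prove that, for source classifiers near the target optimum, the guarantee works \emph{against} the error rate. In any regular parametric model, every estimator that carries the guarantee can, to first order, only lower the margins of the true labels. Target robust linear discriminant analysis either returns exactly the source classifier or has a strictly larger error rate. In the second case, taking its step in reverse strictly lowers the error rate, and its worst-case labelling is almost the true one. For shifts of arbitrary size, we give a finite-sample bound on the margin gain and a sharp high-dimensional threshold below which the classifier does not change.
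\keywords{Domain Adaptation \and Robustness \and Error Rate}
\end{abstract}

\section{Introduction}
A classifier trained in a source domain often has to be used in a target domain from which only unlabelled data are available. Most adaptation methods rest on an assumption that links the two domains, and they can do harm when it fails. Kouw and Loog \cite{kouw2018} avoid such assumptions. Following the contrastive pessimistic principle of \cite{loog2016}, their Target Robust (TR) estimator minimizes the increase in target risk over the source classifier under the worst possible labelling. For discriminant analysis, they prove that the likelihood of the labelled target sample almost surely improves. Yet most of the areas under the ROC curve that they report hardly move. They ascribe this to the difference between the surrogate loss and the $0/1$-loss, which leaves open what the guarantee does to the predictions.

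\paragraph{}
We show that the two criteria are locally opposed. Call an estimator \emph{safe} if its surrogate risk does not exceed that of the source classifier for any labelling. Near the target optimum, no safe estimator can reduce the error rate to first order (Theorem \ref{thm:general}). This holds for each fixed regular target distribution with its \emph{true} labels, for any number of classes and any form of shift. If the classes overlap, the TR estimator returns exactly the source classifier, and its whole gain comes from parameters that play no role in prediction (Theorem \ref{thm:idle}). If two classes are separable, TR linear discriminant analysis does change the classifier, even without a shift, and in the wrong direction (Theorems \ref{thm:error} and \ref{thm:often}). Reversing the step gives a local guarantee on the error rate itself. Finally, we drop locality and determine when a shift is large enough for the classifier to change (Theorem \ref{thm:phase}). To our knowledge, these are the first theorems on the error rate of TR estimators.

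\section{Safe Target Domain Estimators}\label{sec:safe}
Let $z\in\mathbb{R}^D$ be a target sample and $u\in\{1,\dots,K\}$ its label. A model is given by a loss $\ell(\theta\given z,k)$, with $\theta$ in an open convex set $\Theta\subseteq\mathbb{R}^d$, and assigns $z$ to the class with the smallest loss. Its \emph{margins} are
\[
M_k(\theta)\triangleq\ell(\theta\given z,k)-\ell(\theta\given z,u)\,.
\]
Under the target distribution $P$, its error rate is $\err(\theta)\triangleq P(\min_{k\neq u}M_k(\theta)\le0)$.

Let $Q$ be the distribution on which adaptation takes place. Usually it is the empirical distribution of $m$ target samples, but it may also be $P$. Write $R_Q(\theta)\triangleq\E_Q\,\ell(\theta\given z,u)$. For a source parameter $\theta^\src$ with integrable losses, put
\begin{align}
W_Q(\theta)\triangleq\E_Q\max_k\big[\ell(\theta\given z,k)-\ell(\theta^\src\given z,k)\big]\,.\label{eq:W}
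\end{align}
This does not depend on the labels. For an empirical $Q$ it is the TR risk of \cite{kouw2018}, maximized over all hard or soft labellings. The TR estimate $\theta^\tgt$ is a minimizer of $W_Q$. We call $\theta$ \emph{$\epsilon$-safe} if $W_Q(\theta)\le\epsilon$, and \emph{safe} if $W_Q(\theta)\le 0$.

We measure how much $\theta$ raises the margins of $\theta'$ by
\[
G_Q(\theta,\theta')\triangleq\E_Q\max_k\big[M_k(\theta)-M_k(\theta')\big]\,.
\]
The term $k=u$ is zero, so $G_Q\ge0$ and decreases in margin do not offset increases.

\begin{lemma}\label{lem:identity}
For every loss, distribution and parameter,
\[
W_Q(\theta)=R_Q(\theta)-R_Q(\theta^\src)+G_Q(\theta,\theta^\src)\,.
\]
\end{lemma}
\begin{proof}
Subtract $\ell(\theta\given z,u)-\ell(\theta^\src\given z,u)$ inside the maximum in \eqref{eq:W} and add it outside. \qed
\end{proof}

Pessimism therefore amounts to a penalty on raising the margins of the true labels. This penalty is linear in the size of the step, while the risk that can be gained near an optimum is quadratic.

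\paragraph{}
To make that precise, we consider sequences $Q_i$ and $\theta_i^\src$ and write $R_i,W_i,G_i$. We impose the usual conditions of parametric estimation on a closed ball $B\subset\Theta$ with centre $\theta_0$. The model does not have to be correct.
\begin{description}
\item[(A1)] For $\theta\in B$, the loss and its first two derivatives in $\theta$ are jointly continuous in $(\theta,z)$ and bounded in norm by a continuous $F(z)$ with $\E_PF<\infty$.
\item[(A2)] $\nabla R_P(\theta_0)=0$, and $\nabla^2R_P$ is positive definite on $B$.
\item[(A3)] $Q_i\to P$ weakly and $\E_{Q_i}F\to\E_PF$.
\end{description}
Empirical distributions satisfy (A3) almost surely. For statements on the error rate, we also require that $P$ does not concentrate at the decision boundary.
\begin{description}
\item[(A4)] $P\big(|M_k(\theta)|\le tF(z)\text{ for some }k\neq u\big)\le Ct$ for all $\theta\in B$ and $t>0$.
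\end{description}

By (A3), $F$ is uniformly integrable under the $Q_i$. Hence, for any jointly continuous $\chi(a,z,u)$ that is bounded by a multiple of $F$,
\begin{align}
a_i\to a\quad\Longrightarrow\quad\E_{Q_i}\chi(a_i,z,u)\to\E_P\chi(a,z,u)\,.\label{eq:conv}
\end{align}
In particular, $R_i$ and its first two derivatives converge uniformly on $B$. The minimizer $\theta_i^*$ of $R_i$ on $B$, which an oracle with the target labels would choose, tends to $\theta_0$. There are $\lambda,\Lambda>0$ such that, for large $i$ and all $\theta\in B$,
\begin{align}
\lambda|\theta-\theta_i^*|^2\le R_i(\theta)-R_i(\theta_i^*)\le\Lambda|\theta-\theta_i^*|^2\,.\label{eq:quad}
\end{align}
The distance that adaptation should cover is $\delta_i\triangleq|\theta_i^\src-\theta_i^*|$.

All estimates are taken in $B$. For convex losses and $\theta_i^\src\to\theta_0$, this is no restriction. By Lemma \ref{lem:identity} and \eqref{eq:quad}, $W_i$ eventually exceeds a positive constant on the boundary of $B$. Since $W_i(\theta_i^\src)=0$, it then does so outside $B$ as well.

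The directions that raise no margin form the closed convex cone
\[
\mathcal{V}\triangleq\big\{v:\ v^\top\nabla M_k(\theta_0)\le0\text{ for all }k,\ P\text{-almost surely}\big\}\,.
\]
It is the zero set of the continuous function $\kappa(v)\triangleq\E_P\max_kv^\top\nabla M_k(\theta_0)\ge0$.

\begin{lemma}\label{lem:limit}
Assume (A1) and (A3). If $\theta_i,\theta_i'\to\theta_0$ and $(\theta_i-\theta_i')/s_i\to v$ for some $s_i>0$, then $G_i(\theta_i,\theta_i')/s_i\to\kappa(v)$.
\end{lemma}
\begin{proof}
With $v_i=(\theta_i-\theta_i')/s_i$, the ratio equals
\[
\E_{Q_i}\max_k\int_0^1v_i^\top\nabla M_k\big(\theta_i'+t(\theta_i-\theta_i')\big)\,dt\,.
\]
Apply \eqref{eq:conv} with $a_i=(v_i,\theta_i,\theta_i')$. \qed
\end{proof}

\begin{theorem}\label{thm:general}
Assume (A1)--(A3) and $\theta_i^\src\to\theta_0$. Let $\hat\theta_i$ be any $\epsilon_i$-safe estimates, with $\epsilon_i=O(\delta_i^2)$. Then
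\[
\hat\theta_i-\theta_i^\src=\delta_iv_i+o(\delta_i)\quad\text{for a bounded sequence }v_i\in\mathcal{V}\,.
\]
If (A4) holds as well, then
\[
\err(2\theta_i^\src-\hat\theta_i)-o(\delta_i)\ \le\ \err(\theta_i^\src)\ \le\ \err(\hat\theta_i)+o(\delta_i)\,.
\]
\end{theorem}
\begin{proof}
Lemma \ref{lem:identity} and \eqref{eq:quad} give
\begin{align}
\lambda|\hat\theta_i-\theta_i^*|^2+G_i(\hat\theta_i,\theta_i^\src)\le\Lambda\delta_i^2+\epsilon_i\,.\label{eq:budget}
\end{align}
So $|\hat\theta_i-\theta_i^\src|=O(\delta_i)$, and we may ignore indices with $\delta_i=0$. Since $G_i/\delta_i\to0$, Lemma \ref{lem:limit} shows that every limit point $v$ of $(\hat\theta_i-\theta_i^\src)/\delta_i$ has $\kappa(v)=0$. This proves the first claim.

By (A1), $\nabla M_k$ is bounded by $2F$ and is $2F$-Lipschitz on $B$. The first claim therefore yields numbers $t_i=o(\delta_i)$ such that, $P$-almost surely and for all $k$,
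\[
M_k(\hat\theta_i)\le M_k(\theta_i^\src)+t_iF\,,\qquad M_k(2\theta_i^\src-\hat\theta_i)\ge M_k(\theta_i^\src)-t_iF\,.
\]
If $\hat\theta_i$ corrects an error of $\theta_i^\src$, then $M_k(\theta_i^\src)\le0<M_k(\hat\theta_i)$ for some $k\neq u$, and so $|M_k(\theta_i^\src)|\le t_iF$. The same bound follows if $2\theta_i^\src-\hat\theta_i$ introduces an error. By (A4), both events have probability at most $Ct_i$. \qed
\end{proof}

\paragraph{}
For the TR estimator itself we can be exact. Split $\theta=(\alpha,\beta)$ so that the margins depend on $\beta$ only. Thus $\beta$ is the classifier, and $\alpha$, which may be absent, has no effect on predictions. All vectors $(a,0)$ lie in $\mathcal{V}$. We say that the classes \emph{overlap} if $\mathcal{V}$ contains no others.

\begin{theorem}\label{thm:idle}
Assume (A1)--(A3) and $\beta_i^\src\to\beta_0$, with $\alpha_i^\src$ arbitrary.
\begin{enumerate}
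\item[(a)] Along the indices with $\beta_i^\tgt\neq\beta_i^\src$, every limit point $b$ of the unit vectors $(\beta_i^\tgt-\beta_i^\src)/|\beta_i^\tgt-\beta_i^\src|$ satisfies $(0,b)\in\mathcal{V}$.
\item[(b)] If the classes overlap, then $\beta_i^\tgt=\beta_i^\src$ for all large $i$.
\item[(c)] If the classes overlap, $\alpha_i^\src\to\alpha_0$ and $\epsilon_i\to0$, then all $\epsilon_i$-safe estimates satisfy $|\hat\beta_i-\beta_i^\src|=O(\delta_i^2+\epsilon_i)$.
\end{enumerate}
\end{theorem}
\begin{proof}
A change of $\alpha_i^\src$ alters $\ell(\theta_i^\src\given z,k)$ by an amount that does not depend on $k$, so it adds a constant to $W_i$. For (a), we may therefore take $\alpha_i^\src=\alpha_0$. As $\theta_i^\tgt$ is safe, \eqref{eq:budget} gives $\theta_i^\tgt\to\theta_0$.

Put $\theta_i'=(\alpha_i^\tgt,\beta_i^\src)$ and $s_i=|\beta_i^\tgt-\beta_i^\src|$. This parameter has the same margins as $\theta_i^\src$. By Lemma \ref{lem:identity}, the inequality $W_i(\theta_i^\tgt)\le W_i(\theta_i')$ reads
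\[
G_i(\theta_i^\tgt,\theta_i')\le R_i(\theta_i')-R_i(\theta_i^\tgt)\,.
\]
The right-hand side is $o(s_i)$, because $\nabla R_i\to0$ uniformly on the segment between the two points. Lemma \ref{lem:limit} gives $\kappa(0,b)=0$. This is (a), and (b) follows because under overlap no such $b$ exists.

In (c), \eqref{eq:budget} gives $\hat\theta_i\to\theta_0$. Apply Lemma \ref{lem:limit} along subsequences, with $\theta_i'=(\hat\alpha_i,\beta_i^\src)$. It shows that $G_i(\hat\theta_i,\theta_i^\src)\ge\frac12|\hat\beta_i-\beta_i^\src|\min_{|b|=1}\kappa(0,b)$ for large $i$. The minimum is positive, and \eqref{eq:budget} finishes the proof. \qed
\end{proof}

\section{Discriminant Analyses}\label{sec:da}
In natural parameters, the loss of discriminant analysis is
\[
-\log\big[\pi_k\,\mathcal{N}(z\given\mu_k,\Sigma_k)\big]=A(\theta)-\alpha^\top T(z)-\beta_k^\top\psi(z)\,,\qquad\textstyle\sum_k\beta_k=0\,.
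\]
Here $T$ lists the monomials of degrees one and two. We have $\psi=(1,z)$ for linear discriminant analysis (LDA) and $\psi=(1,T)$ for quadratic discriminant analysis (QDA). The function $A$ is smooth with a positive definite Hessian, and its gradient is the mean of the sufficient statistics under the model. Suppose every class has positive probability and a finite, nonsingular covariance matrix. Then (A1) and (A2) hold at the maximum likelihood fit $\theta_0$ to $P$, with $F$ a multiple of $1+|z|^2$.

The classes overlap, for instance, if all class densities are positive on a common set of positive volume. Theorem \ref{thm:idle}(b) then explains the strict improvement of \cite{kouw2018}. The TR estimator uses $\alpha$ to match the overall mean and covariance of the target sample, and it leaves every posterior probability as it was.

From here on we consider LDA with labels $u=\pm1$. The loss is $A(\theta)-\alpha^\top T(z)-uf(z)$, where the discriminant $f=\beta^\top\psi$ is half the log-odds. We write $\err(f)=P(uf(z)\le0)$, and $f_0,f^\src,f^\tgt$ for the discriminants of $\theta_0,\theta^\src,\theta^\tgt$. Overlap now means that no nonzero affine $g$ has $ug(z)\ge0$ almost surely. Equation \eqref{eq:W} becomes
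\begin{align}
W_Q(\theta)=J(\theta)-J(\theta^\src)+\E_Q|f-f^\src|\,,\qquad J(\theta)\triangleq A(\theta)-\alpha^\top\E_QT\,,\label{eq:lda}
\end{align}
and the worst-case label for $f^\tgt$ is $\sign(f^\src-f^\tgt)$.

\subsection{Error Rate Guarantee}
We call a target $P$ \emph{regular} if the following hold:
\begin{itemize}
\item both classes occur, with different means;
\item their densities are bounded by a multiple of $(1+|z|)^{-D-3}$;
\item one of the densities is bounded away from zero near some point of $\{f_0=0\}$.
\end{itemize}
Then (A4) holds for a small enough ball $B$. Indeed, within the shell $2^j\le1+|z|<2^{j+1}$, the set $\{|f|\le tF\}$ has volume $O(t\,2^{j(D+1)})$ and hence probability $O(t\,4^{-j})$.

Let $d(Q,P)$ be the Prokhorov distance plus $\big|\E_Q|z|^2-\E_P|z|^2\big|$. For empirical distributions it tends to zero almost surely.

\begin{theorem}\label{thm:error}
Let $P$ be regular and $\eta>0$. There are $\rho,c_0>0$ with the following property. Whenever $d(Q,P)<\rho$ and $|\beta^\src-\beta_0|<\rho$, either $f^\tgt=f^\src$ or all three of these inequalities hold:
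\begin{align}
\err(f^\tgt)&\ \ge\ \err(f^\src)+c_0\,|\beta^\tgt-\beta^\src|\,,\label{eq:harm}\\
\err(2f^\src-f^\tgt)&\ \le\ \err(f^\src)-c_0\,|\beta^\tgt-\beta^\src|\,,\label{eq:reverse}\\
\err(f^\src-f^\tgt)&\ <\ \eta\,.\label{eq:adversary}
\end{align}
\end{theorem}
\begin{proof}
Suppose not. Then there is a counterexample $(Q_i,\theta_i^\src)$ for $\rho=c_0=1/i$ and every $i$. This sequence satisfies (A3) and has $s_i=|\beta_i^\tgt-\beta_i^\src|>0$. By Theorem \ref{thm:idle}(a) and its proof, $s_i\to0$ and, along a subsequence,
\[
f_i^\tgt=f_i^\src-s_ig_i\,,\qquad g_i\to g\,,
\]
where $g$ is a nonzero affine function with $ug\ge0$ almost surely. Since $P$ has a density, $ug>0$ almost surely. Dominated convergence gives $\err(g_i)\to0$, so \eqref{eq:adversary} holds for large $i$.

Next, $ug_i\ge-t_iF$ almost surely, for numbers $t_i\to0$. As in Theorem \ref{thm:general}, (A4) shows that the errors corrected by $f_i^\src-s_ig_i$ have probability $o(s_i)$. So do the errors introduced by $f_i^\src+s_ig_i$.

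Let $U$ be a ball centred on $\{f_0=0\}$ on which the density of one class, say $u=1$, is bounded away from zero. Then $g\ge0$ on $U$. Being affine and nonzero, $g$ is positive at the centre. So $g_i>c_1>0$ on a smaller concentric ball $U'$ for large $i$. Consider the points of class $1$ in $U'$.
\begin{itemize}
\item Those with $0<f_i^\src\le c_1s_i$ are classified correctly by $f_i^\src$ and wrongly by $f_i^\src-s_ig_i$.
\item Those with $-c_1s_i\le f_i^\src\le0$ are classified wrongly by $f_i^\src$ and correctly by $f_i^\src+s_ig_i$.
\end{itemize}
The limit $f_0$ of $f_i^\src$ is nonconstant and vanishes at the centre of $U'$. Both slabs therefore have probability at least $c_2s_i$, for some $c_2>0$. Thus \eqref{eq:harm} and \eqref{eq:reverse} hold with $c_0=c_2/2$ for large $i$, which is a contradiction. \qed
\end{proof}

In this neighbourhood, TR-LDA is never better than the source classifier on new target data, and the reversed classifier $2f^\src-f^\tgt$ is never worse. The latter needs nothing beyond the inputs of TR-LDA. Inequality \eqref{eq:adversary} gives the reason: the TR estimator moves away from its worst-case labelling, and it only moves when that labelling is nearly correct. Without overlap, this happens often.

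\begin{theorem}\label{thm:often}
Let $P$ be regular with finite fourth moments, and suppose its classes do not overlap. Fit $\theta^\src$ by maximum likelihood to $n$ labelled samples from $P$, and let $Q$ consist of $m$ further samples. Put $\tau=(1/n+1/m)^{1/2}$. As $n,m\to\infty$, the vector $(\beta^\tgt-\beta^\src)/\tau$ converges in distribution to a limit that is nonzero with probability at least $1/2$.
\end{theorem}
\begin{proof}
Let $H=\nabla^2R_P(\theta_0)$, and let $\Pi$ be the projection onto $\mathcal{V}$ in the norm $|v|_H^2=v^\top Hv$. We first show that, almost surely,
\begin{align}
\theta^\tgt-\theta^\src=\Pi(\theta^*-\theta^\src)+o(\delta)\,.\label{eq:proj}
\end{align}
Take a subsequence along which $(\theta^*-\theta^\src)/\delta\to h$ and $(\theta^\tgt-\theta^\src)/\delta\to v$. By Theorem \ref{thm:general}, $v\in\mathcal{V}$. The margins are linear in $\theta$ and the labelled samples lie in the support of $P$, so $G_Q(\theta^\src+\delta\,\Pi h,\theta^\src)=0$. Lemma \ref{lem:identity} and the optimality of $\theta^\tgt$ then give $R_Q(\theta^\tgt)\le R_Q(\theta^\src+\delta\,\Pi h)$. Expanding both sides to second order about $\theta^*$ yields $|v-h|_H\le|\Pi h-h|_H$. Hence $v=\Pi h$, which proves \eqref{eq:proj}.

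The sufficient statistics $(T,u\psi)$ have a nonsingular covariance matrix, because both classes have densities. By the central limit theorem and the delta method, $(\theta^*-\theta^\src)/\tau$ tends to a centred, nondegenerate Gaussian vector $h$. By \eqref{eq:proj}, $(\theta^\tgt-\theta^\src)/\tau$ tends to $\Pi h$.

The cone $\mathcal{V}$ strictly contains the subspace $\mathcal{A}=\{(a,0)\}$, so it contains some $v'\neq0$ that is $H$-orthogonal to $\mathcal{A}$. If $\Pi h\in\mathcal{A}$, then $h^\top Hv'=(h-\Pi h)^\top Hv'\le0$. The event $h^\top Hv'\le0$ has probability $1/2$. \qed
\end{proof}

\subsection{Shifts of Arbitrary Size}
We now allow any source classifier. Let $Q$ have a finite, nonsingular feature covariance matrix, and let $f$ have mean $\mu$ and standard deviation $\sigma$ under $Q$. Define $p$ and $c\ge0$, with $p^2+c^2<1$, by
\begin{align}
\sigma=\frac{c}{1-p^2-c^2}\,,\qquad\mu=\artanh p+\frac{pc\sigma}{1-p^2}\,.\label{eq:pc}
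\end{align}
Put $L_f\triangleq p+c\,(f-\mu)/\sigma$, or $L_f\triangleq p$ if $\sigma=0$. A soft labelling is a function $q$ with values in $[-1,1]$.

\begin{lemma}\label{lem:criterion}
The solution of \eqref{eq:pc} exists, is unique and is continuous in $(\mu,\sigma)$. The TR estimate exists and is unique. Moreover, $f^\tgt=f$ if and only if
\[
\E_Q\big[(q-L_f)\,\psi\big]=0
\]
for a soft labelling $q$ that equals $\sign(f^\src-f)$ wherever $f\neq f^\src$. In particular, $f^\tgt=f^\src$ if and only if $L_{f^\src}$ is the least squares fit to some soft labelling.
\end{lemma}
\begin{proof}
For each $p\in(-1,1)$, the first equation has a unique solution $c$, continuous in $(p,\sigma)$. Both terms on the right of the second equation are zero or have the sign of $p$. Their sum therefore tends to $\pm\infty$ as $p\to\pm1$. So a solution exists, and it has $|p|\le\tanh|\mu|$.

By affine equivariance, let $z$ have mean $0$ and covariance $I$ under $Q$, and write $f=\mu+\sigma e^\top z$ with $|e|=1$. Consider the LDA model with
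\[
\pi_u=\frac{1+up}{2}\,,\qquad\mu_u=\frac{uc}{1+up}\,e\,,\qquad\Sigma=I-\frac{c^2}{1-p^2}\,ee^\top.
\]
By \eqref{eq:pc}, its discriminant is $f$. Its overall mean is $0$ and its overall covariance is $I$, and it gives $u\psi$ the mean $(p,ce)=\E_Q[L_f\psi]$. At its parameter $\theta_f$, we thus have
\begin{align}
\nabla_\alpha J(\theta_f)=0\,,\qquad\nabla_\beta J(\theta_f)=\E_Q[L_f\psi]\,.\label{eq:grad}
\end{align}
By strict convexity, $\theta_f$ is the unique minimizer of $J$ among parameters with discriminant $f$. Hence $(p,c)$ is unique, and continuity follows from uniqueness and the bound on $|p|$.

Up to a constant, $W_Q$ is bounded below by the negative log-likelihood under fair-coin labels. That function has a unique minimizer, and hence compact sublevel sets. So the strictly convex function $W_Q$ has a unique minimizer, which by \eqref{eq:lda} has the form $\theta_f$. The subgradients of $\E_Q|f-f^\src|$ are the vectors $-\E_Q[q\psi]$ with $q$ as in the statement. Together with \eqref{eq:grad}, this gives the criterion. \qed
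\end{proof}

The lemma yields a form of Theorem \ref{thm:idle}(a) that holds for every sample, labelling and dimension. Let $\|\cdot\|$ be the norm of $L^2(Q)$, let $L^*$ be the least squares fit to the true labels, and let $x_-=\max(-x,0)$. With $g=f^\src-f^\tgt$, the TR step raises a margin exactly where $ug<0$.

\begin{corollary}\label{cor:finite}
Let $\Delta=\|L_{f^\src}-L^*\|$. Then $\E_Q(ug)_-\le\frac12\Delta\,\|g\|$. Consequently, $f^\tgt=f^\src$ if every affine function $g'$ with $\|g'\|=1$ has $\E_Q(ug')_->\Delta/2$.
\end{corollary}
\begin{proof}
Convexity of $J$ and \eqref{eq:grad} give $\E_Q[(L_{f^\src}-L_{f^\tgt})g]\ge0$. With $q$ from Lemma \ref{lem:criterion}, we have $qg=|g|$, and so
\[
2\,\E_Q(ug)_-=\E_Q[(q-u)g]=\E_Q[(L_{f^\tgt}-L^*)g]\le\E_Q[(L_{f^\src}-L^*)g]\,.
\]
Now apply the Cauchy--Schwarz inequality. \qed
\end{proof}

\paragraph{}
The region where the classifier does not change has a sharp boundary in high dimensions. Suppose the target samples are i.i.d.\ copies of an invertible affine image of $(\xi,\zeta)$. Here $\xi\in\mathbb{R}^r$ has a fixed distribution with a finite, nonsingular covariance matrix, and $\zeta\sim\mathcal{N}(0,I_{D-r})$ is independent of it. Let $f^\src$ be a fixed nonconstant affine function of $\xi$. With $r=2$, this covers any source direction on any two Gaussian classes with a common covariance matrix.

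Let $L$ be $L_{f^\src}$ computed under the distribution of $\xi$, and suppose that $|L|>1$ with positive probability. Let $N$ be a standard normal variable independent of $\xi$. Let $\mathcal{Q}$ be the set of functions $q(\xi,N)\in[-1,1]$ with $\E[(q-L)(1,\xi)]=0$, and define
\begin{align}
\gamma^*\triangleq\sup_{q\in\mathcal{Q}}\ \frac{\big(\E[N(q-L)]\big)^2}{\E(q-L)^2}\,.\label{eq:gamma}
\end{align}

\begin{theorem}\label{thm:phase}
Let $m\to\infty$ and $D/m\to\gamma\in[0,1)$. If $\mathcal{Q}$ is empty or $\gamma>\gamma^*$, the probability that $f^\tgt=f^\src$ tends to $0$. If $\gamma<\gamma^*$ and some $q_0\in\mathcal{Q}$ has $\sup|q_0|<1$, it tends to $1$.
\end{theorem}
\begin{proof}
Let $L^m\in\mathbb{R}^m$ contain the sample values of $L_{f^\src}$, computed under the empirical distribution. Its entries are an affine function of the $\xi_j$, whose coefficients converge almost surely to those of $L$. Define the polytope
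\[
X_m=\Big\{x=q-L^m:\ q\in[-1,1]^m,\ \textstyle\sum_jx_j\,(1,\xi_j)=0\Big\}\,.
\]
On $X_m$, the quantity $|x|^2/m$ is at least the average of $(|L_j^m|-1)_+^2$, which has a positive limit. So eventually $0\notin X_m$. By Lemma \ref{lem:criterion}, $f^\tgt=f^\src$ exactly when some $x\in X_m$ has $\sum_jx_j\zeta_j=0$. Equivalently, the cone generated by $X_m$ shares a ray with an independent, uniformly random subspace of codimension $D-r$.

We use the following result \cite[Theorem I and Proposition 2.4]{amelunxen2014}. For a closed convex cone in $\mathbb{R}^m$, let $s$ be the expected squared norm of the projection of a standard normal vector onto it. Let $\eta\in(0,1)$ and $a=(8\log(4/\eta))^{1/2}$. A uniformly random subspace of codimension $k$ shares a ray with the cone with probability at most $\eta$ if $s\le k-a\sqrt m$, and at least $1-\eta$ if $s\ge k+a\sqrt m$.

For our cone, $s/m$ is the conditional mean, given the $\xi_j$, of
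\[
S_m=\sup_{x\in X_m}\frac{\big(m^{-1}\sum_jN_jx_j\big)_+^2}{m^{-1}\sum_jx_j^2}\,,
\]
where the $N_j$ are independent standard normal variables and $S_m=0$ if $X_m$ is empty. As $S_m\le m^{-1}\sum_jN_j^2$, these variables are uniformly integrable. It therefore suffices to prove the following two statements almost surely.

\emph{If $\mathcal{Q}$ is empty, then $X_m$ is eventually empty; otherwise $\limsup S_m\le\gamma^*$.} Take any $q^m-L^m\in X_m$ along a subsequence. The empirical distributions of $(\xi_j,N_j,q_j^m)$ converge weakly along a further subsequence. Their moments up to order two converge too, because those of $(\xi_j,N_j)$ do and the $q_j^m$ are bounded. In the limit, replace the third coordinate by its conditional mean given $(\xi,N)$. This gives an element of $\mathcal{Q}$ with the same numerator in \eqref{eq:gamma} and no larger denominator.

\emph{If $q_0$ exists, then $\liminf S_m\ge\gamma^*$.} Choose $q\in\mathcal{Q}$ close to the supremum. By symmetry of $N$, we may take $\E[N(q-L)]\ge0$. By mixing with a small amount of $q_0$, we may take $\sup|q|<1$. Write $\bar\xi=(1,\xi)$ and fix $t$ so large that $\E[\bar\xi\bar\xi^\top\mathbf{1}\{|\xi|\le t\}]$ is invertible. Put
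\[
q_j^m=q(\xi_j,N_j)-b_m^\top\bar\xi_j\,\mathbf{1}\{|\xi_j|\le t\}\,,
\]
where $b_m$ solves the linear system $\sum_j(q_j^m-L_j^m)\bar\xi_j=0$. By the law of large numbers, $b_m$ exists eventually and tends to $0$. Then $q^m-L^m\in X_m$, and its ratio converges to that of $q$. \qed
\end{proof}

Let $\varphi$ and $\Phi$ denote the standard normal density and distribution function.

\begin{corollary}\label{cor:gauss}
Let the target features be Gaussian, and let $f^\src$ have mean $0$ and standard deviation $c/(1-c^2)$ on the target, with $0<c<1$. For $\gamma\in(0,1)$, put
\[
t=\Phi^{-1}\Big(\frac{1+\gamma}{2}\Big)\,,\qquad c_\gamma^2=\gamma\Big(\frac{2\varphi(t)}{(1-\gamma)\,t}-1\Big)\,.
\]
As $D/m\to\gamma$, the probability that $f^\tgt=f^\src$ tends to $1$ if $c<c_\gamma$ and to $0$ if $c>c_\gamma$.
\end{corollary}
\begin{proof}
Take $\xi\sim\mathcal{N}(0,1)$ and $L=c\xi$. For $q\in\mathcal{Q}$, set $\omega^2=c^2+(\E qN)^2$ and $Z=(c\xi+(\E qN)N)/\omega$. Then $Z$ is standard normal, $\E qZ=\omega$, and the ratio in \eqref{eq:gamma} is
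\begin{align}
\frac{\omega^2-c^2}{\E q^2-c^2}=\gamma+\frac{\omega^2-\gamma\,\E q^2-(1-\gamma)c^2}{\E q^2-c^2}\,.\label{eq:ratio}
\end{align}
We maximize $\omega^2-\gamma\E q^2=\max_{a\ge0}\E[2aZq-\gamma q^2-a^2]$ over all $|q|\le1$. For fixed $a$, the best $q$ is $aZ/\gamma$ clipped to $[-1,1]$. The resulting function of $a$ has derivative $2a\,(\Pr(|Z|<\gamma/a)/\gamma-1)$, so it peaks at $a=\gamma/t$. There $\omega=\gamma/t$ and $\E q^2=(\gamma-2t\varphi(t))/t^2+1-\gamma$, and the maximum equals $(1-\gamma)c_\gamma^2$.

The denominator in \eqref{eq:ratio} lies in $(0,1]$. If $c>c_\gamma$, then either $\mathcal{Q}$ is empty or $\gamma^*\le\gamma-(1-\gamma)(c^2-c_\gamma^2)$.

Now let $c<c_\gamma$. The maximizer has $\E q^2\ge\omega^2$, so $c_\gamma\le\omega\le\sqrt{2/\pi}$. With $Z=(c\xi+\sqrt{\omega^2-c^2}\,N)/\omega$, it belongs to $\mathcal{Q}$, and \eqref{eq:ratio} gives $\gamma^*>\gamma$. Finally, take $q_0=c\sqrt{\pi/2}\,\sign\xi$. \qed
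\end{proof}

\paragraph{}
A source classifier that is far too confident can be improved. The next result shows this, and hence that the locality in Theorem \ref{thm:error} cannot be removed.

\begin{proposition}\label{prop:far}
Let $Q=P$ have equally likely classes $\mathcal{N}(\pm\nu,\Sigma)$, and let $f^\src=w^\top z$ with $w^\top\nu>0$. Then $\err(f^\tgt)\le\err(f^\src)$. The inequality is strict unless $f^\tgt=f^\src$ or $f^\src$ already attains the Bayes error. If $w$ is multiplied by a large enough constant, then $f^\tgt\neq f^\src$.
\end{proposition}
\begin{proof}
Choose coordinates in which $\Sigma=I-\nu\nu^\top$. The error of $w^\top z$ is then strictly increasing in the angle between $w$ and $\nu$. Uniqueness and the symmetry $(z,u)\mapsto(-z,-u)$ give $f^\tgt=w'^\top z$. Suppose $v=w-w'\neq0$. By Lemma \ref{lem:criterion} and Gaussian integration by parts, $w'$ is a positive multiple of
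\[
\E\big[z\sign(v^\top z)\big]=\frac{2\varphi(t)}{s}\,v+\big[2\Phi(t)-1-2t\varphi(t)\big]\,\nu\,,
\]
where $s^2=v^\top\Sigma v$ and $t=v^\top\nu/s$. The bracket is odd with derivative $2t^2\varphi(t)$, so it has the sign of $t$.

Thus $w'=av+b\nu$ with $a>0$ and $\sign b=\sign v^\top\nu$. Since $w=(1+a)v+b\nu$ has $w^\top\nu>0$, we get $b>0$. Hence $w'=(aw+b\nu)/(1+a)$ makes a smaller angle with $\nu$ than $w$ does, unless $w$ is parallel to $\nu$.

Lastly, by Lemma \ref{lem:criterion}, $f^\tgt=f^\src$ requires $c\le\E|w^\top z|/|w|<1$. But $c\to1$ as $w$ is scaled up. \qed
\end{proof}

\section{Examples}
We report no new experiments. We illustrate the results with one worked example and with the values of the threshold, and compare them to published measurements.

Take two equally likely classes, uniform on $[-1,0]$ and $[0,3]$, and no domain shift. LDA places its threshold at $1/2$, with error rate $1/12$. The only separating functions are the positive multiples of $z$. By Theorem \ref{thm:often}, TR-LDA changes the classifier with limiting probability at least $1/2$. When it does, it subtracts approximately such a multiple from $f^\src$. This pushes the threshold further to the right and raises the error by an amount of order $(1/n+1/m)^{1/2}$. The reversed step moves the threshold to the left, and the worst-case labelling switches near $0$, the perfect threshold. Throughout, the likelihood strictly improves.

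Table \ref{tab:threshold} evaluates Corollary \ref{cor:gauss}. With ten target samples per feature, the source log-odds must have a standard deviation of almost $4$ on the target before TR-LDA changes the classifier. Below that value it does nothing, however poor the source direction is.

\begin{table}[htb]
\caption{Critical standard deviation $2c_\gamma/(1-c_\gamma^2)$ of the centred source log-odds on Gaussian target features. Below it, TR-LDA returns the source classifier with probability tending to one.}
\label{tab:threshold}
\centering
\setlength{\tabcolsep}{8pt}
\begin{tabular}{l|cccccc}
$\gamma=D/m$ & $\to0$ & 0.1 & 0.25 & 0.5 & 0.75 & 0.9\\
\midrule
critical value & 4.39 & 3.87 & 3.23 & 2.38 & 1.68 & 1.24
\end{tabular}
\end{table}

In the heart disease experiment of \cite{kouw2018}, TR-LDA improves the likelihood for all twelve pairs of hospitals. For nine pairs, its area under the ROC curve is within $0.007$ of that of the source classifier. The other three are exactly those where the source risk exceeds the oracle risk by hundreds. This pattern agrees with our results, although it is not a test of them.

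\section{Discussion}
The results carry over to semi-supervised learning. There, $\theta^\src$ minimizes the risk on the labelled samples. An estimator that is never worse on the labelled and unlabelled samples together, as in \cite{krijthe2017,loog2016}, is therefore safe on the unlabelled ones. Under overlap and the usual root-$n$ rates, Theorem \ref{thm:idle}(c) gives $\hat\beta-\beta^\src=O_P(1/n+1/m)$. When $m/\sqrt n\to\infty$, every such estimator has the same limiting distribution of $\sqrt n(\hat\beta-\beta_0)$ as the supervised one. Unlabelled samples do carry information about $\beta$ in the Gaussian model \cite{oneill1978}, but no safe estimator can use it to first order.

Relaxing the guarantee slightly does not help. By the same theorem, moving the classifier by a fixed fraction of $\delta$ requires accepting a worst-case loss of order $\delta$. The most that can be gained in risk is of order $\delta^2$.

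Theorems \ref{thm:general}--\ref{thm:often} concern a fixed dimension and a neighbourhood that depends on the target. Corollary \ref{cor:finite} and Theorem \ref{thm:phase} are free of these restrictions, but cover only two-class LDA. Within the neighbourhood of Theorem \ref{thm:error}, the reversed step gains something only when TR-LDA moves. Finally, error reductions with very few labelled samples, such as those reported in \cite{krijthe2017}, do not contradict our results, since the supervised classifier can then be far from the optimum.

\subsection{Related Work}
Contrastive pessimistic estimation is due to Loog \cite{loog2016}, and was extended to least squares classifiers \cite{krijthe2017} and to domain adaptation \cite{kouw2017,kouw2018}. The closest earlier result is by Krijthe and Loog \cite{krijthe2018}. For two-class linear classifiers, they show that decreasing convex margin losses admit no safe improvement, while some other margin losses do. They remark that the remaining improvements may be of little use for classification. Our results address the case in which the surrogate risk does improve, and determine the effect on the classifier. Checking whether a parameter can be reproduced by a soft labelling is an idea from \cite{krijthe2017,krijthe2018}. Lemma \ref{lem:criterion} applies it after eliminating $\alpha$.

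Other impossibility results for adaptation construct a labelling on which a given method fails \cite{bendavid2010,jhawar2026}. They leave room for gains on favourable targets. Theorem \ref{thm:general} applies to each target distribution that meets its regularity conditions.

Several ingredients are classical. The notion of overlap is that of Albert and Anderson \cite{albert1984}. Theorem \ref{thm:idle}(b) uses the mechanism by which nonsmooth problems identify an active manifold \cite{hare2004}, and it parallels Bewley's inertia under ambiguity \cite{bewley2002}. Projected Gaussian limits go back to Chernoff \cite{chernoff1954}. Inequality \eqref{eq:adversary} reflects Chow's observation that a halfspace is determined by its moments of degree at most one \cite{chow1961}. The reduction to the kinematic formula in Theorem \ref{thm:phase} follows the treatment of logistic regression by Cand\`es and Sur \cite{candes2020}. The rotation towards the Bayes direction in Proposition \ref{prop:far} is known for self-training on Gaussian mixtures \cite{frei2022,oymak2020}.

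\section{Conclusion}
Near the target optimum, a guarantee on the surrogate risk for all labellings rules out any first-order reduction of the error rate. For two-class linear discriminant analysis, the target robust estimator then leaves the classifier unchanged or makes it strictly worse, and the step that is safe for the error rate is the opposite one. Further from the optimum it can help, but only once the source classifier implies a least squares fit that no labelling of the target sample can produce.

\end{document}
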